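# Markov properties for non-maximal mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise Markov property of a mixed graph reads each missing edge as an independence given the anteriors of its endpoints. For maximal ribbonless graphs and compositional graphoids, it is known to be equivalent to the global Markov property. We determine what it means when the graph is not maximal. We introduce $r$-separation, which disregards walks that contain an inducing subwalk, and prove that the equivalence holds for every loopless mixed graph under this criterion. We also show that every graph has a regular Gaussian distribution whose independencies are exactly its $r$-separations. For maximal ribbonless graphs the criterion agrees with $m$-separation. For other graphs it can give models that neither $m$-separation nor its extension to four types of edges represents. Finally, we characterise the resulting models axiomatically.

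## 1. Introduction

### 1.1. Introduction and motivation

Sadeghi and Lauritzen [12] associate with every missing edge $ij$ of a mixed graph the statement that $i$ and $j$ are independent given their anteriors. They prove that, for a maximal ribbonless graph, these statements generate all $m$-separations under the compositional graphoid axioms.

The pairwise statements make sense whether or not the graph is maximal, and non-maximal graphs arise readily. If an arc is deleted from a maximal ancestral graph after a test of independence, the anterior sets are unchanged and exactly one pairwise statement is added, but maximality may be lost. The customary remedy is to add edges until the graph is maximal again, which discards the statement just accepted.

We ask instead which independencies follow when every missing edge is retained, and whether they can still be read from the graph. We show that they can. A single criterion, $r$-separation, gives exactly the consequences of the pairwise statements, both under the compositional graphoid axioms and for regular Gaussian distributions. Thus every graph has a probabilistic independence model that is generated by its missing edges.

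### 1.2. Some earlier results on Markov properties

For undirected graphs and graphoids, the equivalence of the pairwise and global Markov properties is classical [7]. The theorem of [12] was extended to maximal chain mixed graphs in [4]. Meek and Sadeghi [6] study the mixed graphs in which every missing edge has a separator under the usual criterion, and show that their models are those of anterial graphs. In all these results the criterion is fixed and the graph is restricted.

Faithful Gaussian distributions for the usual criteria are known for ancestral graphs [9], undirected graphs [5], and LWF chain graphs [8]. As in those papers, we obtain faithfulness by excluding the zero sets of finitely many non-zero functions. The difficulty here is to show that the functions are non-zero, because the model itself forces cancellation along inducing paths.

Our criterion has the form of moralisation [3] and augmentation [9], and uses sections of walks as in [4, 13]. The axioms in Section 6.3 are due to Sadeghi [11].

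### 1.3. Structure of the paper

Section 2 contains the basic definitions. In Section 3, we introduce free walks and $r$-separation.

In Section 4, we prove the equivalence of the pairwise and global Markov properties without maximality. In Section 5, we prove that faithful Gaussian distributions exist.

In Section 6, we compare the new models with known classes and characterise them.

## 2. Basic definitions and concepts

### 2.1. Graph theoretical definitions

Graphs are finite and loopless, and their edges are lines $i-j$, arrows $i\to j$, or arcs $i\leftrightarrow j$. We write $i\sim j$ for adjacency. A walk may repeat nodes and edges, and a *subwalk* is a consecutive part of it. The *sections* of a walk are its maximal subwalks consisting of lines; a section may be a single node.

We write $i\preceq j$, and call $i$ *anterior* to $j$, if $i=j$ or there is a walk from $i$ to $j$ consisting of lines and forward-pointing arrows. We write $i\prec j$ if $i\preceq j$ but not $j\preceq i$.

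A simple graph $G=(V,E)$ is *anterial* [10] if $i\prec j$ for every arrow $i\to j$ and the endpoints of every arc are incomparable. The equivalence classes of $\preceq$ are then the connected components of the graph of lines, and we call them *components*. An edge is a line exactly when its endpoints lie in the same component.

Let $\operatorname{Ant}(S)=\{k: k\preceq s\text{ for some }s\in S\}$, so that $S\subseteq\operatorname{Ant}(S)$. A set $A$ is *anterior* if $A=\operatorname{Ant}(A)$. A component $\tau\subseteq A$ is *terminal* in an anterior set $A$ if its nodes are anterior to no node of $A\setminus\tau$. In that case $A\setminus\tau$ is anterior. For $i,j\in A$, possibly equal, we have $\operatorname{Ant}(i,j)=A$ if and only if every terminal component of $A$ contains $i$ or $j$.

### 2.2. Independence models

An *independence model* $\mathcal J$ over $V$ is a set of triples $\langle X,Y\mid Z\rangle$ of disjoint subsets of $V$, including all those with $X$ or $Y$ empty. It is a *compositional graphoid* if it is symmetric in $X$ and $Y$ and closed under the following rules:

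1. $\langle X,Y\cup T\mid Z\rangle$ gives $\langle X,Y\mid Z\rangle$ (*decomposition*) and $\langle X,Y\mid Z\cup T\rangle$ (*weak union*);
2. $\langle X,Y\mid Z\cup T\rangle$ and $\langle X,T\mid Z\rangle$ give $\langle X,Y\cup T\mid Z\rangle$ (*contraction*);
3. $\langle X,Y\mid Z\cup T\rangle$ and $\langle X,T\mid Z\cup Y\rangle$ give $\langle X,Y\cup T\mid Z\rangle$ (*intersection*);
4. $\langle X,Y\mid Z\rangle$ and $\langle X,T\mid Z\rangle$ give $\langle X,Y\cup T\mid Z\rangle$ (*composition*).

It is *singleton-transitive* if, whenever it contains $\langle i,j\mid Z\rangle$ and $\langle i,j\mid Z\cup k\rangle$, it contains $\langle i,k\mid Z\rangle$ or $\langle j,k\mid Z\rangle$. We omit braces around single nodes.

### 2.3. Gaussian independence models

For a positive definite $V\times V$ matrix $\Sigma$, let $\mathcal J(\Sigma)$ be the independence model of the Gaussian distribution with covariance $\Sigma$. It is a singleton-transitive compositional graphoid [5].

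For $D\subseteq V$, put $K^D=(\Sigma_{DD})^{-1}$. Then $\langle i,j\mid D\setminus\{i,j\}\rangle\in\mathcal J(\Sigma)$ if and only if $K^D_{ij}=0$. For $S\subseteq D$ and $i,j\in D\setminus S$,

$$K^{D\setminus S}_{ij}=K^D_{ij}-K^D_{iS}\,(K^D_{SS})^{-1}K^D_{Sj}.\tag{1}$$

### 2.4. The pairwise Markov property

A model $\mathcal J$ satisfies the *pairwise Markov property* with respect to a graph if, for distinct nodes $i$ and $j$,

$$i\not\sim j\quad\Longrightarrow\quad\langle i,j\mid \operatorname{Ant}(i,j)\setminus\{i,j\}\rangle\in\mathcal J.$$

This depends only on the adjacencies and the anterior relation. The relation above is that of [4]. In [12] it is computed after arrowheads pointing to lines have been recursively removed.

Given any loopless mixed graph and either convention, redraw each adjacency as a line, arrow, or arc according as its endpoints are equivalent, strictly comparable, or incomparable. Since the anterior relation is generated by adjacent pairs, this *associated anterial graph* has the same anterior relation, and hence the same pairwise Markov property. There is therefore no loss in assuming that **$G$ is an arbitrary anterial graph**, and we do so from now on.

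## 3. Independence models for non-maximal graphs

### 3.1. Free walks

A walk is *inducing* if it has at least three sections and each of its nodes is anterior to one of its endpoints. A walk with at least one edge is *free* if either

- it is a single line, or
- its first and last edges are not lines and none of its subwalks, including itself, is inducing.

Every edge is free, and every longer free walk has at least three sections. Each inner section of a free walk has arrowheads on both sides, since otherwise it forms an inducing subwalk with the two neighbouring nodes.

For an anterior set $A$, the *reduced augmented graph* $G_A$ is the undirected graph on $A$ in which distinct nodes are adjacent if they are joined by a free walk within $A$. We denote this adjacency by $i\sim_A j$, and write $i\sim_A\tau$ if $i\sim_A k$ for some $k\in\tau$. If $B\subseteq A$ is anterior, then $G_B$ is a subgraph of $G_A$.

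**Lemma 1.** *Let $i$ and $j$ be distinct nodes of an anterior set $A$.*

*(a) If $\operatorname{Ant}(i,j)=A$, then $i\sim_A j$ if and only if $i\sim j$.*

*If instead $\tau$ is a terminal component of $A$ containing neither node, then:*

*(b) a free walk in $A$ between $i$ and $j$ that meets $\tau$ contains shorter free walks from $i$ to $\tau$ and from $j$ to $\tau$;*

*(c) if $i\sim_A\tau$ and $j\sim_A\tau$, then $i\sim_A j$.*

*Proof.* For (a), any walk in $A$ between $i$ and $j$ with at least three sections is inducing. For (b), follow the walk from either endpoint until it first reaches $\tau$. The edge entering $\tau$ is not a line, so this subwalk is free.

For (c), take free walks $\omega_1$ from $i$ to $k\in\tau$ and $\omega_2$ from $l\in\tau$ to $j$. By truncating them as in (b), we may assume that each meets $\tau$ only at its end. Join $k$ to $l$ by a possibly trivial walk $\rho$ of lines. The first and last edges of $\omega_1\rho\,\omega_2$ are not lines.

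A subwalk that meets $\tau$ and has both endpoints outside $\tau$ is not inducing, since $\tau$ is terminal. A subwalk of $\rho$ has only one section. Any other subwalk becomes a subwalk of $\omega_1$ or $\omega_2$ when its lines in $\rho$ are deleted. This deletion changes neither the number of sections nor the components in which they lie. Hence no subwalk is inducing. ∎

### 3.2. The $r$-separation criterion

For disjoint sets $X$, $Y$, and $Z$, we say that $Z$ *$r$-separates* $X$ and $Y$ if it separates them in the undirected graph $G_A$, where $A=\operatorname{Ant}(X\cup Y\cup Z)$. We denote the resulting independence model by $\mathcal J_r(G)$.

For example, let $G_0$ be the ancestral graph with edges

$$i\leftrightarrow a\leftrightarrow b\leftrightarrow j,\qquad a\to j,\qquad b\to i,\qquad c\leftrightarrow a,\qquad d\leftrightarrow b.$$

Its subgraph on $\{i,a,b,j\}$ is the standard non-maximal graph of [9], and no set $m$-separates $i$ and $j$. By Lemma 1(a), however, $\{a,b\}$ $r$-separates them.

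The set $\{a,b,c\}$ does not, because the walk

$$i\leftrightarrow a\leftrightarrow c\leftrightarrow a\leftrightarrow b\leftrightarrow j$$

is free. Indeed, no subwalk with $c$ as an inner node is inducing. In $\langle i,a,c\rangle$ and $\langle c,a,b\rangle$ the node $a$ is anterior to neither endpoint, and the same holds for $b$ in $\langle a,b,j\rangle$ and $\langle c,a,b,j\rangle$. By symmetry, $\{a,b,d\}$ does not $r$-separate $i$ and $j$ either.

Every *path* between $i$ and $j$ in $G_0$ is inducing, so walks cannot be replaced by paths in the definition.

## 4. Markov properties for non-maximal graphs

### 4.1. The global Markov property

We say that $\mathcal J$ satisfies the *$r$-global Markov property* with respect to $G$ if $\mathcal J_r(G)\subseteq\mathcal J$.

For disjoint $X,Y\subseteq D$, we abbreviate $\langle X,Y\mid D\setminus(X\cup Y)\rangle\in\mathcal J$ to $X\perp Y\ [D]$. We use the axioms in the following form.

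**Lemma 2.** *Let $\mathcal J$ be a compositional graphoid, and let $X$, $Y$, and $T$ be disjoint subsets of $D$.*

*(a) If $i\perp j\ [D]$ for all $i\in X$ and $j\in Y$, then $X\perp Y\ [D]$.*

*(b) If $X\perp T\ [D]$, then $X\perp Y\ [D]$ if and only if $X\perp Y\ [D\setminus T]$.*

*(c) If $X\perp T\ [D\setminus Y]$ and $X\perp Y\ [D\setminus T]$, then $X\perp Y\ [D]$.*

*Proof.* Part (a) follows from intersection by induction on $|X|+|Y|$. In (b), the forward implication uses intersection and decomposition, and the converse uses contraction and weak union. Part (c) uses composition and weak union. ∎

### 4.2. Equivalence of pairwise and global Markov properties

**Theorem 1.** *Let $G$ be an anterial graph, not necessarily maximal. A compositional graphoid satisfies the pairwise Markov property with respect to $G$ if and only if it satisfies the $r$-global Markov property.*

*Proof.* ($\Leftarrow$) By Lemma 1(a), each pairwise statement is an $r$-separation.

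($\Rightarrow$) We prove by induction on the size of the anterior set $A$ that

$$X\perp Y\ [A]\quad\text{whenever } G_A \text{ has no edge between the disjoint sets } X,Y\subseteq A.\tag{2}$$

This suffices. If $Z$ separates $X$ and $Y$ in $G_A$, we can partition $A\setminus Z$ into sets $X'\supseteq X$ and $Y'\supseteq Y$ with no edge between them, and then apply (2) and decomposition.

Assume (2) for all anterior proper subsets of $A$. We proceed in three parts.

*Part I. If $\sigma$ and $\tau$ are distinct terminal components with no edge of $G_A$ between them, then $\sigma\perp\tau\ [A]$.*

If there is no other terminal component, then $\operatorname{Ant}(k,l)=A$ for all $k\in\sigma$ and $l\in\tau$. The claim follows from the pairwise property and Lemma 2(a).

Otherwise let $\upsilon$ be a third terminal component. By Lemma 1(c), one of $\sigma$ and $\tau$, say $\sigma$, has no edge to $\upsilon$ in $G_A$. The induction hypothesis gives $\sigma\perp\upsilon\ [A\setminus\tau]$ and $\sigma\perp\tau\ [A\setminus\upsilon]$, and Lemma 2(c) applies.

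*Part II. If $\tau$ is terminal, $i\in A\setminus\tau$, and $i\not\sim_A\tau$, then $i\perp\tau\ [A]$.*

If every terminal component other than $\tau$ contains $i$, then $\operatorname{Ant}(i,k)=A$ for all $k\in\tau$. We again use the pairwise property and Lemma 2(a).

Otherwise let $\sigma\ne\tau$ be terminal with $i\notin\sigma$. By induction, $i\perp\tau\ [A\setminus\sigma]$.

*Case II.1.* If $i\not\sim_A\sigma$, induction also gives $i\perp\sigma\ [A\setminus\tau]$, and Lemma 2(c) applies.

*Case II.2.* If $i\sim_A\sigma$, then no $k\in\tau$ has $k\sim_A\sigma$, since Lemma 1(c) would give $i\sim_A k$. Part I yields $\tau\perp\sigma\ [A]$, and Lemma 2(b) applies with $X=\tau$ and $T=\sigma$.

*Part III. If $i\not\sim_A j$, then $i\perp j\ [A]$.*

If $\operatorname{Ant}(i,j)=A$, this is a pairwise statement. Otherwise choose a terminal component $\tau$ containing neither node. By Lemma 1(c), we may assume that $i\not\sim_A\tau$. Part II gives $i\perp\tau\ [A]$ and induction gives $i\perp j\ [A\setminus\tau]$, so Lemma 2(b) applies.

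Part III and Lemma 2(a) now give (2). ∎

## 5. Faithful Gaussian distributions

### 5.1. Anterior coordinates

For positive definite $\Sigma$, let $\Phi(\Sigma)$ be the symmetric matrix with entries

$$\kappa_{ij}=K^{\operatorname{Ant}(i,j)}_{ij},\qquad i,j\in V.$$

The next lemma is a Gaussian analogue of hierarchical marginal parametrisation [1]. Its proof adapts the familiar uniqueness argument for covariance selection [2].

**Lemma 3.** *The map $\Phi$ is an analytic diffeomorphism from the positive definite cone onto an open set of symmetric matrices.*

*Proof.* Suppose that $\Phi(\Sigma)=\Phi(\Sigma')$ with $\Sigma\neq\Sigma'$. Choose $A=\operatorname{Ant}(i,j)$ minimal subject to $\Sigma_{ij}\ne\Sigma'_{ij}$. Put $\Delta=\Sigma_{AA}-\Sigma'_{AA}$, and let $K$ and $K'$ be the inverses of $\Sigma_{AA}$ and $\Sigma'_{AA}$.

For $p,q\in A$, either $\operatorname{Ant}(p,q)=A$ and $K_{pq}=K'_{pq}$, or else $\Delta_{pq}=0$. Hence

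$$0=\operatorname{tr}\{\Delta(K'-K)\}=\operatorname{tr}(\Delta K\Delta K')>0,$$

a contradiction. The same argument with $K'=K$ in the last expression excludes a non-zero element of the kernel of the differential, since the derivative of $K^A$ in direction $\Delta$ is $-K\Delta K$. The inverse function theorem completes the proof. ∎

Let $\mathcal N$ be the set of covariance matrices satisfying the pairwise Markov property. It is defined by $\kappa_{ij}=0$ on the missing edges, so $\Phi$ identifies it with an open subset of $\mathbb R^{|V|+|E|}$. Let $\mathcal N_0$ be its connected component containing the identity.

For an analytic function $f$ on $\mathcal N_0$, we write $f\equiv0$ if it vanishes identically. Otherwise its zero set is nowhere dense and has measure zero. In particular, $fg\equiv0$ implies $f\equiv0$ or $g\equiv0$.

Let $L$ be the Laplacian of the graph of lines. Thus $L_{ii}$ is the number of lines at $i$, $L_{ij}=-1$ for a line $ij$, and all other entries are zero. For $\delta>0$, the matrix $(L+\delta I)^{-1}$ is block diagonal, with positive entries in the block of each component. Its image under $\Phi$ is $L+\delta I$. It belongs to $\mathcal N_0$, as is seen by joining $L+\delta I$ to $I$ by a segment and inverting.

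### 5.2. Two lemmas on dependence

We first treat margins that meet every component of their anterior set. The idea is to make dependence within components strong, so that the leading terms of an expansion all have the same sign.

**Lemma 4.** *Let $i,j\in D$ be distinct, and suppose that every component in $A=\operatorname{Ant}(D)$ meets $D$. If $D\setminus\{i,j\}$ does not separate $i$ and $j$ in $G_A$, then $K^D_{ij}\not\equiv0$.*

*Proof. Part I: a power series.* Let $H$ be the symmetric zero-one adjacency matrix of the arrows and arcs. For $\delta>0$ and sufficiently small $|\eta|$, consider

$$\Sigma(\eta,\delta)=\Phi^{-1}(L+\delta I+\delta\eta H)\in\mathcal N_0.$$

For each anterior set $B$, write $K^B=(L+\delta I)_{BB}+\delta F^B$. We identify $F^B$ with its Taylor series in $\eta$, which has no constant term.

Put $M=\delta(L+\delta I)^{-1}$. Its entries lie in the ring $R$ of rational functions of $\delta$ with no pole at zero. At $\delta=0$ it is the orthogonal projection onto the kernel of $L$, so every entry of its block $M_{\tau\tau}$ is then $1/|\tau|$.

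Let $p,q\in B$, possibly equal. If $\operatorname{Ant}(p,q)=B$, then

$$F^B_{pq}=\eta H_{pq}.\tag{3}$$

Otherwise some terminal component $\tau$ of $B$ contains neither node, and (1) gives

$$F^B_{pq}=F^{B\setminus\tau}_{pq}+\sum_{k,l\in\tau}F^B_{pk}N_{kl}F^B_{lq},\qquad N=(I+M_{\tau\tau}F^B_{\tau\tau})^{-1}M_{\tau\tau}.\tag{4}$$

The coefficient of $\eta^m$ in the sum involves only coefficients of $F^B$ of degree less than $m$. By induction on $|B|$ and then on $m$, every coefficient of $F^B$ is a polynomial in the entries of $M$, and hence lies in $R$.

We may therefore set $\delta=0$ in each coefficient. This gives formal series $\bar F^B$ satisfying (3) and (4), where every $\bar N_{kl}$ has constant term $1/|\tau|$.

*Part II: signs.* Call a real power series in $\eta$ *positive* if its lowest non-zero coefficient is positive, and *non-negative* if it is positive or zero. Both classes are closed under sums and products, and a positive series plus a non-negative one is positive.

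Every $\bar F^B_{pq}$ is non-negative. If not, take a smallest $B$ for which this fails, and an offending entry of least order $m$. It is not given by (3), so (4) applies, and its first term is non-negative. Any product in the sum that has order at most $m$ has both factors $\bar F^B$ of order less than $m$, and so is positive. Thus the entry agrees up to degree $m$ with a non-negative series, a contradiction.

Moreover, $\bar F^B_{pq}$ is positive whenever $p\sim_B q$ and $pq$ is not a line of $G$. We use induction on $|B|$ and then on the length of a free walk between $p$ and $q$. If (3) applies, the claim follows from Lemma 1(a). Otherwise all terms of (4) are non-negative. If the walk avoids $\tau$, the first term is positive. If it meets $\tau$, a term of the sum is positive by Lemma 1(b).

*Part III: marginalisation.* Put $W=A\setminus D$ and $P=I+F^A$, so that $K^A=L_{AA}+\delta P$. Since every component in $A$ meets $D$, the matrix $L_{WW}$ is a non-singular M-matrix. Its inverse $Q$ is therefore non-negative, and $Q_{pq}>0$ exactly when $p$ and $q$ are joined by a possibly trivial path of lines in $W$.

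By (1), the Taylor coefficients of $K^D_{ij}$ in $\eta$ lie in $R$. Expanding these in $\delta$ gives the formal identity

$$-K^D_{ij}=(-L-\delta P)_{ij}+(-L-\delta P)_{iW}\Big\{\sum_{s\ge0}(-\delta)^sQ(P_{WW}Q)^s\Big\}(-L-\delta P)_{Wj}.$$

Multiply out the matrix products. Each term is a non-negative constant times $(-\delta)^m$ times a product of $m$ entries of $P$, for some $m$.

By Theorem 1, $P_{pq}=0$ for distinct nodes that are not adjacent in $G_A$. A non-zero term therefore yields a walk in $G_A$ from $i$ to $j$ whose inner nodes are in $W$, and which has at most $m$ edges that are not lines of $G$. Conversely, each such walk with exactly $m$ of these edges yields a term with a positive constant. By Part II, the factors from $P$ in this term are positive at $\delta=0$.

By hypothesis such a walk exists. Let $m_0$ be the least possible number of its edges that are not lines. All terms with $m<m_0$ vanish. The coefficient of $\delta^{m_0}$ is thus $(-1)^{m_0}$ times a sum of non-negative series, at least one of which is positive.

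Consequently some Taylor coefficient of $K^D_{ij}$ in $\eta$ is a non-zero rational function of $\delta$. It is non-zero at some $\delta>0$, and so $K^D_{ij}\not\equiv0$. ∎

The second lemma allows us to enlarge a margin along an arrow.

**Lemma 5.** *Let $i,j\in D$ be distinct, and let $k\to l$ be an arrow such that $k\notin D$ and the component $\tau$ of $l$ meets $D$. If $K^D_{ij}\equiv0$, then*

$$K^{D\cup k}_{ij}\equiv0\qquad\text{and}\qquad K^{D\cup k}_{ik}K^{D\cup k}_{jk}\equiv0.$$

*Proof.* Fix $\Sigma\in\mathcal N_0$ and put $S=\{q:k\prec q\}$. Let $e_p$ denote the standard basis vectors. There is a unique vector $v$ supported on $S$ with

$$\sum_{p\preceq q}\kappa_{qp}v_p=\mathbf 1\{q=l\}\qquad(q\in S).\tag{5}$$

Indeed, this system is block triangular, and each diagonal block $\kappa_{\sigma\sigma}$ is a principal submatrix of the positive definite matrix $K^{\operatorname{Ant}(\sigma)}$.

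The solution vanishes on the components strictly anterior to $\tau$, so $v_d=((\kappa_{\tau\tau})^{-1})_{dl}$ for $d\in\tau$. Fix $d\in\tau\cap D$. Then $v_d$ is an analytic function of $\Sigma$ that is positive at $(L+I)^{-1}$. By density and continuity, it suffices to treat those $\Sigma$ for which $v_d\ne0$.

Let $\xi$ have covariance $\Sigma$, and for real $t$ let $\Sigma(t)$ be the covariance of $\xi+tv\xi_k$. It is positive definite because $v_k=0$. We claim that $\Sigma(t)\in\mathcal N_0$.

Let $B$ be anterior. If $k\notin B$, then $B\cap S=\varnothing$ and $K^B$ is unchanged. If $k\in B$, then $K^B(t)$ is the Gram matrix, in the inner product given by $K^B$, of the vectors

$$e_p\quad(p\in B\setminus k)\qquad\text{and}\qquad e_k-tv_B.$$

Thus only coordinates $\kappa_{kq}$ can change, and only when $\operatorname{Ant}(k,q)$ meets $S$, that is, when $q\in S$. In that case $\operatorname{Ant}(k,q)=\operatorname{Ant}(q)$, and the change is $-t\sum_{p\preceq q}\kappa_{qp}v_p$. By (5), only $\kappa_{kl}$ changes. Since $kl$ is an edge, the whole curve lies in $\mathcal N$, and hence in $\mathcal N_0$.

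Now take $B=\operatorname{Ant}(D)$, which contains $k$, and put $g(t)=K^{D\cup k}(t)$. By (1), $g(t)$ is the Gram matrix of the vectors above indexed by $D\cup k$, after projection orthogonally to the span of $\{e_u:u\in B\setminus(D\cup k)\}$. Hence $g_{ij}$ is constant, and $g_{ik}(t)$ and $g_{jk}(t)$ are affine in $t$.

Since $v_d\neq0$, the vector $v_B$ is not in that span, so $g_{kk}(t)$ has degree exactly two. It is also positive for every real $t$. The assumption $K^D_{ij}\equiv0$ and (1) give

$$g_{ij}\,g_{kk}(t)=g_{ik}(t)\,g_{jk}(t)\qquad\text{for all real }t.$$

A quadratic without real roots is not a product of two real affine functions. Therefore $g_{ij}=0$ and $g_{ik}(0)g_{jk}(0)=0$. ∎

### 5.3. Completeness of $r$-separation

**Theorem 2.** *For every anterial graph $G$, there is a positive definite $\Sigma$ with $\mathcal J(\Sigma)=\mathcal J_r(G)$. Indeed, this holds for almost every $\Sigma\in\mathcal N_0$.*

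*Proof.* We first show that $K^D_{ij}\equiv0$ implies that $C=D\setminus\{i,j\}$ separates $i$ and $j$ in $G_A$, where $A=\operatorname{Ant}(D)$. We use induction on $|A\setminus D|$. If every component in $A$ meets $D$, and in particular if $D=A$, this is Lemma 4.

Otherwise follow a walk of lines and forward arrows from a component disjoint from $D$ to a node of $D$. The first edge entering a component that meets $D$ is an arrow $k\to l$ with $k\in A\setminus D$. By Lemma 5, $K^{D\cup k}_{ij}\equiv0$ and, after interchanging $i$ and $j$ if necessary, $K^{D\cup k}_{ik}\equiv0$.

Since $\operatorname{Ant}(D\cup k)=A$, the induction hypothesis shows that, in $G_A$, the set $C\cup k$ separates $i$ from $j$ and the set $C\cup j$ separates $i$ from $k$. A path from $i$ to $j$ avoiding $C$ would contradict the first statement if it missed $k$, and the second if it met $k$. This completes the induction.

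Now choose $\Sigma\in\mathcal N_0$ outside the zero sets of the finitely many functions $K^D_{ij}\not\equiv0$. By Theorem 1, $\mathcal J_r(G)\subseteq\mathcal J(\Sigma)$.

Conversely, suppose that $\langle X,Y\mid Z\rangle\notin\mathcal J_r(G)$, and put $D=X\cup Y\cup Z$. A shortest path from $X$ to $Y$ avoiding $Z$ in $G_{\operatorname{Ant}(D)}$ has no inner node in $D$. Its endpoints $i$ and $j$ therefore satisfy $K^D_{ij}\ne0$. By weak union, $\langle X,Y\mid Z\rangle\notin\mathcal J(\Sigma)$. ∎

Theorems 1 and 2 together answer the question of Section 1.1.

**Corollary 1.** *The model $\mathcal J_r(G)$ is a singleton-transitive compositional graphoid, and the following are equivalent:*

1. *$Z$ $r$-separates $X$ and $Y$;*
2. *$\langle X,Y\mid Z\rangle$ follows from the pairwise Markov property by the compositional graphoid axioms;*
3. *$\langle X,Y\mid Z\rangle$ holds in every regular Gaussian distribution with the pairwise Markov property.*

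## 6. Relations to other classes of independence models

### 6.1. Maximal graphs

We recall the usual criteria. A path in a loopless mixed graph is *$m$-connecting* given $C$ if each inner node at which two arrowheads meet is in $C$ or is an ancestor of a node in $C$, and all other inner nodes are outside $C$ [12].

The graphs of [4] may have multiple edges and a fourth type of edge, the dotted line. An inner section of a walk is a *collider* if it is met by two arrowheads, or by an arrowhead and a dotted line. A walk is *connecting* given $C$ if its collider sections meet $C$ and its other sections avoid $C$. These graphs include chain mixed graphs and represent the AMP chain graph models.

Under either criterion, we call a graph *maximal* if every non-adjacent pair can be separated.

**Corollary 2.** *For a maximal ribbonless graph or a maximal chain mixed graph, the usual separation model equals $\mathcal J_r(G)$, where $G$ is the associated anterial graph under the convention of [12] or [4], respectively.*

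*Proof.* By [12, Theorems 1 and 3] or [4, Theorems 1 and 4], the usual model is a compositional graphoid, and a compositional graphoid contains it exactly when it satisfies the pairwise Markov property. It is thus the smallest compositional graphoid with that property. By Corollary 1, so is $\mathcal J_r(G)$. ∎

### 6.2. A model outside the known classes

For a non-maximal graph, $r$-separation differs from the usual criterion, since it separates every non-adjacent pair. The difference cannot always be removed by choosing another graph.

**Proposition 1.** *For the graph $G_0$ of Section 3.2, the model $\mathcal J_r(G_0)$ is not induced by $m$-separation in any loopless mixed graph, nor by separation in any graph with four types of edges.*

*Proof.* The model is invariant under the interchange of $(i,a,c)$ with $(j,b,d)$. It contains

$$\langle i,j\mid\{a,b\}\rangle,\qquad\langle c,\{b,d,i\}\mid\varnothing\rangle,\qquad\langle c,j\mid a\rangle,\tag{6}$$

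but neither $\langle i,j\mid\{a,b,c\}\rangle$ nor $\langle a,b\mid\varnothing\rangle$. In any graph inducing it, $i$ and $j$ are non-adjacent, $c$ can be adjacent only to $a$, and $d$ only to $b$.

A path from $i$ to $j$ therefore has all its inner nodes in $\{a,b\}$. If it is $m$-connecting given $\{a,b,c\}$, it is so given $\{a,b\}$. This proves the first assertion.

Suppose now that a graph with four types of edges induces the model. Let $\omega_c$ and $\omega_d$ be shortest connecting walks from $i$ to $j$ given $\{a,b,c\}$ and $\{a,b,d\}$, respectively. By (6), $\omega_c$ visits $c$.

There is no line $ac$, since a walk connecting $b$ to $a$ given $\varnothing$ would extend along it to $c$. Thus $c$ forms a collider section of $\omega_c$ by itself, and one of its edges has an arrowhead at $c$. The neighbouring section contains $a$ and is also a collider, so this edge is an arc $c\leftrightarrow a$.

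It now follows from (6) that no line joins $a$ to $b$ or $i$, and that every edge between $a$ and $j$ is a line or an arrow $a\to j$. The symmetric statements hold at $b$.

Neither walk uses $a\to j$ or $b\to i$, since sections containing $a$ or $b$ are colliders. By minimality, neither $i$ nor $j$ forms an inner section by itself. Every inner section is therefore one of the following:

- the single node $c$ or $d$;
- an *$a$-section*, which contains $a$ and lies in $\{a,j\}$;
- a *$b$-section*, which contains $b$ and lies in $\{b,i\}$.

Each walk starts with an edge $ia$ into an $a$-section and ends with an edge $bj$ out of a $b$-section. It thus contains an edge from an $a$-section to a $b$-section, and any such edge is an arc or a dotted line.

If one such edge is an arc, combine it with the first and last edges of its walk, using the lines $aj$ and $ib$ where needed. The resulting walk has two inner sections, both colliders, and is connecting given $\{a,b\}$.

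Otherwise all such edges are dotted. Follow $\omega_d$ until it first reaches $b$. Then continue along $\omega_c$ from an occurrence of $b$ in the section following its last $a$-section. The first part avoids $d$ and the second avoids $c$. The section where they meet is entered by a dotted line, as in $\omega_c$, and is left as in $\omega_c$, so it is a collider. This walk too is connecting given $\{a,b\}$.

Both cases contradict (6). ∎

### 6.3. An axiomatic characterisation

Following [11], the *skeleton* of $\mathcal J$ joins $i$ and $j$ when $\mathcal J$ contains no statement $\langle i,j\mid C\rangle$. We call $\mathcal J$ *ordered stable* with respect to $G$ if, whenever $\langle i,j\mid C\rangle\in\mathcal J$, it also contains

- $\langle i,j\mid C\cup k\rangle$, for each $k\notin\{i,j\}$ that is in $\operatorname{Ant}(i,j)$ or in a component meeting $C$ (*upward stability*);
- $\langle i,j\mid C\setminus k\rangle$, for each $k\in C\setminus\operatorname{Ant}(i,j)$ such that $k\prec l$ for no $l\in C$ (*downward stability*).

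For $D\subseteq V$, let $\Gamma_D$ be the undirected graph on $D$ in which $p$ and $q$ are adjacent unless $p\perp q\ [D]$. We need a known property of chordless paths; compare [5].

**Lemma 6.** *Let $\mathcal J$ be a singleton-transitive compositional graphoid. If $S$ is the set of inner nodes of a chordless path from $i$ to $j$ in $\Gamma_D$, then $i\perp j\ [D\setminus S]$ fails.*

*Proof.* Let $k$ be an inner node, with neighbours $p$ and $q$ on the path. By Lemma 2(b), deleting $k$ from $D$ does not affect the adjacency of any other pair of remaining nodes of the path.

We have $p\perp q\ [D]$. If also $p\perp q\ [D\setminus k]$, singleton-transitivity gives, say, $p\perp k\ [D\setminus q]$. Lemma 2(c) then gives $p\perp k\ [D]$, which is false. Hence the remaining nodes form a chordless path in $\Gamma_{D\setminus k}$, and the result follows by induction. ∎

**Theorem 3.** *Let $G$ be an anterial graph. Then $\mathcal J=\mathcal J_r(G)$ if and only if $\mathcal J$ is a singleton-transitive compositional graphoid that has the same skeleton as $G$ and is ordered stable with respect to $G$.*

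*Proof.* ($\Rightarrow$) The skeleton is correct because edges are free walks and the pairwise statements are $r$-separations. By Corollary 1, it remains to check stability. Upward stability holds because adding $k$ does not change $A=\operatorname{Ant}(C\cup\{i,j\})$.

For downward stability, the component $\tau$ of $k$ is terminal in $A$ and contains neither $i$ nor $j$. If $C\setminus k$ did not $r$-separate $i$ and $j$, then $G_A$ would contain a path between them avoiding $C\setminus k$. If this path meets $\tau$, Lemma 1(c) joins the node before its first visit to $\tau$ to the node after its last visit. In either case there is a path avoiding $C$, a contradiction.

($\Leftarrow$) If $i\not\sim j$, then $\mathcal J$ contains some $\langle i,j\mid C\rangle$. Remove the nodes of $C\setminus\operatorname{Ant}(i,j)$ by downward stability, always choosing one that is maximal for $\preceq$, and then add the missing anteriors by upward stability. This gives the pairwise property. By Theorem 1, $\mathcal J_r(G)\subseteq\mathcal J$, and so $\Gamma_A$ is a subgraph of $G_A$ for every anterior set $A$.

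*Part I.* We show that $\Gamma_A=G_A$. Let $i\sim_A j$, and use induction on $|A|$ and then on the length of a free walk between them. If $\operatorname{Ant}(i,j)=A$, then $i\sim j$ by Lemma 1(a), so they are adjacent in $\Gamma_A$.

Otherwise take a terminal component $\tau$ containing neither node, and suppose that $i\perp j\ [A]$. Downward stability gives

$$i\perp j\ [A\setminus S]\qquad\text{for all }S\subseteq\tau.\tag{7}$$

Taking $S=\tau$, the induction hypothesis shows that the free walk meets $\tau$. By Lemma 1(b) and induction, both $i$ and $j$ have neighbours in $\tau$ in $\Gamma_A$. The lines of $\tau$ are edges of $\Gamma_A$, so $\Gamma_A$ contains a chordless path from $i$ to $j$ with inner nodes in $\tau$. Lemma 6 now contradicts (7).

*Part II.* We show by induction on $|C|$ that each $\langle i,j\mid C\rangle\in\mathcal J$ is an $r$-separation. By decomposition and composition, this gives $\mathcal J\subseteq\mathcal J_r(G)$.

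Suppose first that $C\subseteq A=\operatorname{Ant}(i,j)$. If $C$ did not separate $i$ and $j$ in $G_A=\Gamma_A$, there would be a chordless path between them whose set $S$ of inner nodes avoids $C$. Upward stability would give $i\perp j\ [A\setminus S]$, contrary to Lemma 6.

Otherwise downward stability gives $\langle i,j\mid C\setminus k\rangle\in\mathcal J$ for some $k\in C$. Singleton-transitivity then gives, say, $\langle i,k\mid C\setminus k\rangle\in\mathcal J$. Both are $r$-separations by induction. Composition and weak union in $\mathcal J_r(G)$ complete the proof. ∎

Theorem 17 of [11] presents these conditions as a characterisation of the usual separation models. Theorem 3 agrees with it when $G$ is maximal, and Proposition 1 shows that this proviso is needed. Without it, the conditions describe exactly the $r$-separation models, and Theorem 2 shows that all of these are probabilistic.

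**Corollary 3.** *A singleton-transitive compositional graphoid that is ordered stable with respect to some anterial graph on its skeleton is the independence model of a regular Gaussian distribution.*
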